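\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\prompt}{\textup{PROMPT--LTL}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\Fp}{\mathop{\mathbf{F_P}}}
\newcommand{\G}{\mathop{\mathbf{G}}}
\newcommand{\GF}{\mathop{\mathbf{GF}}}
\newcommand{\X}{\mathop{\mathbf{X}}}
\newcommand{\rel}{\mathit{rel}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\view}{\mathrm{view}}
\newcommand{\low}{\mathrm{low}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\rtc}{^{\circledast}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tuple}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

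\title{Infinite-State Assume-Guarantee Synthesis for\\ Open-Loop and Step-Counter Implementations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study assume-guarantee specifications in parameterized temporal logics such as \prompt, where one implementation has to work for every bound on the assumption. These specifications may require infinite memory even if the system has no inputs. We show that realizability by arbitrary infinite-state strategies is decidable if no process reads a signal of the environment, both for synchronous systems and for a single asynchronous process. More generally, for every synchronous architecture and for a single asynchronous process, we decide realizability by implementations that have a given finite memory and may, in addition, depend arbitrarily on the number of steps taken. Guarantees bound time, while assumptions may also bound the number of occurrences of events. Whenever such an implementation exists, a computable one can be constructed. The proof rests on an algorithm that closes a downward-closed language under letterwise product and stabilization.
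\end{abstract}

\end{frontmatter}

\section{Introduction}

Linear Temporal Logic (LTL)~\cite{Pnueli77} can state that every request is answered, but not that the waiting times are bounded. Parametric LTL (PLTL)~\cite{AETP01} and its fragment \prompt~\cite{KPV09} add operators for this purpose. For instance, $\G(\mathit{req}\rightarrow\Fp\mathit{resp})$ asks for an answer within $k$ steps, where the bound $k$ is not part of the formula.

A system can often meet a bound only if its environment meets one, too. This leads to assume-guarantee specifications $\tuple{\varphi,\psi}$~\cite{KPV09}: for every bound $k$ there has to be a bound $l$ such that each trace satisfying $\varphi$ with respect to $k$ satisfies $\psi$ with respect to $l$. The implementation is chosen first and is not told $k$. The same quantifier order defines partial synchrony with an unknown delay in distributed computing~\cite{DLS88}.

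Jacobs, Tentrup, and Zimmermann~\cite{JTZ18} brought these specifications to distributed synthesis. As that problem is undecidable already for LTL~\cite{PR90,FS05}, they follow the approach of bounded synthesis~\cite{FS13} and decide whether a finite-state implementation of a given size exists. They also observe that finite-state implementations do not suffice: there is a specification for a single process without inputs that is realizable only with infinite memory~\cite[Lemma~3]{JTZ18}. The process has to wait for longer and longer periods. This behavior is not artificial, as protocols for partial synchrony cope with the unknown delay by lengthening their rounds~\cite{DLS88}.

A search through finite-state implementations neither finds such solutions nor rules them out. Even for a process without inputs, there are uncountably many candidates, and each has to satisfy one requirement for every $k$. Signals that are hidden from the process can tie these requirements together.

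\subsection{Our Contributions}

We decide realizability in the setting of this observation and in a considerably larger one. A \emph{step-counter implementation} has finitely many memory states, but its transition and output functions may change in every step, in an arbitrary way. We prove the following.
\begin{itemize}
\item Given bounds on the number of memory states, realizability by step-counter implementations is decidable. This holds for every synchronous architecture, with or without information forks, and for a single asynchronous process (Theorem~\ref{thm:main}).
\item If, in such a system, no process reads a signal of the environment, then realizability by \emph{arbitrary} strategies is decidable, without any bound on memory (Corollary~\ref{cor:open}). The specification may still refer to all signals.
\item In both cases, every positive instance has a computable solution with $l\le 2^{(k+2)^c}$, where $c$ depends on the instance.
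\end{itemize}
Guarantees are formulas of \prompt, PLTL, or Parametric Linear Dynamic Logic (PLDL)~\cite{FZ17}. Assumptions may be such formulas or arbitrary counter automata. The latter express conditions like ``at most $k$ messages are lost between two deliveries'', in the spirit of temporal logics with costs~\cite{Zimmermann18}.

The alternating color technique of Kupferman et al.~\cite{KPV09} replaces a bound by a coloring of the trace. As there is no finite-state implementation to pump, we need infinitely many nested colorings, each checked by its own \emph{observer}. The observers are linearly ordered, and removing one leaves a solution intact. Thus, their possible joint behaviors form a language that is closed under deleting letters. This language is regular by Higman's lemma, and the main work is to compute it (Theorem~\ref{thm:sharp}).

\subsection{Related Work}

Fijalkow, Maubert, Murano, and Vardi~\cite{FMMV20} showed that \prompt{} assume-guarantee synthesis is \textsc{2ExpTime}-complete in the classical setting, where one process reads all inputs. Here, the difficulty comes from hidden signals. Strategies with a step counter and finite memory have been studied for quantitative games~\cite{BIPTV24}.

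Conditions that combine boundedness and unboundedness go back to Boja\'nczyk and Colcombet~\cite{BC06}, and nesting them freely is undecidable~\cite{BPT16}. Our weighted words and observers follow the asymptotic logic of Blumensath, Carton, and Colcombet~\cite{BCC14}, who related it to lossy tilings. The question behind Section~\ref{sec:reach} is a form of their one-dimensional tiling problem. Its commutative case was solved by Blumensath, Colcombet, and Parys~\cite{BCP16}, and is also known as the sequential flow problem~\cite{CFO21,GMT25}. We need the ordered case as a tool and prove it in full. On top of it we need stabilization, because our observers have counters.

Stabilization is due to Leung~\cite{Leung91} and Simon~\cite{Simon94}, and was extended to counters with resets in~\cite{Kirsten05,Colcombet13}. Cutting a path at the steps that shrink the state space is adapted from Wilke~\cite{Wilke99}. Guessing a regular set and checking an equation with a unique solution is an idea from regular model checking~\cite{VSVA04}.

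\subsection{Structure}

Section~\ref{sec:prompt} recalls the specification formalisms, and Section~\ref{sec:problem} states the main result. Section~\ref{sec:closure} develops the closure algorithm, which Section~\ref{sec:decision} turns into a decision procedure. Section~\ref{sec:beyond} treats PLTL and PLDL, and Section~\ref{sec:conc} discusses limitations.

\section{\prompt{} and Counter Automata}\label{sec:prompt}

The logic \prompt{} extends LTL in negation normal form by the operator $\Fp$. With respect to a bound $k$, the formula $\Fp\varphi$ holds at position $n$ if $\varphi$ holds at one of the positions $n,\dots,n+k$. We write $(w,k)\models\varphi$ if $\varphi$ holds at position $0$ of $w$ with respect to $k$. This is preserved when $k$ grows.

\paragraph{The Alternating Color Technique}
A \emph{coloring} of $w$ adds truth values for a fresh proposition $r$. Its \emph{blocks} are the maximal infixes on which $r$ is constant. A coloring with infinitely many blocks is \emph{$k$-spaced} if all blocks have length at least $k$, and \emph{$k$-bounded} if all have length at most $k$.

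\begin{lemma}[Lemma~2.1 of~\cite{KPV09}]\label{lem:color}
For every \prompt{} formula $\varphi$, one can construct an LTL formula $\rel(\varphi)$ such that the following holds for $k\ge1$.
\begin{enumerate}
\item If $(w,k)\models\varphi$, then every $k$-spaced coloring of $w$ satisfies $\rel(\varphi)$.
\item If some $k$-bounded coloring of $w$ satisfies $\rel(\varphi)$, then $(w,2k)\models\varphi$.
\end{enumerate}
\end{lemma}

\paragraph{Counter Automata}
A \emph{counter automaton} $\cK$ is a nondeterministic B\"uchi automaton with accepting transitions and finitely many counters. Each transition applies one of the actions $\mathsf{skip}<\mathsf{inc}<\mathsf{reset}$ to each counter. Counters start at zero and are never tested. The \emph{cost} of a run is the supremum of its counter values. We write $\val_\cK(w)$ for the least cost of an accepting run on $w$, which is $\infty$ if there is no accepting run of finite cost.

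Finite runs may start in any state. The \emph{summary} of a nonempty finite run from $p$ to $q$ is the triple $(p,a,q)$, where $a$ records whether an accepting transition occurs and, for each counter, the largest action applied to it. A summary is \emph{safe} if no counter has the entry $\mathsf{inc}$. We use two facts.
\begin{itemize}
\item[(F1)] An infix of a run that starts and ends with the same state and counter values has a safe summary.
\item[(F2)] Cut a run into pieces and contract each piece to one transition carrying its summary. This does not increase the cost. Conversely, if every piece on its own has cost at most $c$ and the contracted run has cost at most $k$, then the original run has cost at most $(k+2)c$.
\end{itemize}
For the last claim, note that an infix without a reset of some counter meets, apart from its first and last piece, at most $k$ pieces that increment this counter.

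\section{Distributed Synthesis with Step Counters}\label{sec:problem}

\paragraph{Distributed Systems}
We use the model of~\cite{JTZ18}. An \emph{architecture} consists of an environment and finitely many processes $p$, each with inputs $I_p$ and outputs $O_p$. Every proposition is an output of exactly one process or of the environment. A strategy for $p$ is a possibly infinite transition system whose transitions read valuations of $I_p$ and whose states are labeled by valuations of $O_p$. The \emph{traces} of a family of strategies are the sequences of valuations that arise from all possible outputs of the environment.

In a \emph{synchronous} system, every process takes a transition at every position. A single \emph{asynchronous} process does so only at positions where the environment sets an additional proposition $\mathit{sched}$, and keeps its state otherwise. We call a position \emph{active} if a transition is taken, and \emph{idle} otherwise.

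\begin{definition}[Step-Counter Implementation]
Fix a memory bound $b_p$ for each process, and let $S_p=\{1,\dots,b_p\}$. A \emph{table} gives, for each $p$, a transition function $S_p\times2^{I_p}\to S_p$ and a labeling $S_p\to2^{O_p}$. A \emph{step-counter implementation} is an arbitrary infinite sequence $o=o_0o_1\cdots$ of tables. Every process starts in state $1$, and the table $o_j$ is used at the positions that are preceded by exactly $j$ active positions.
\end{definition}

\begin{definition}[Assume-Guarantee Specification]
A \emph{specification} is a finite set of pairs $\tuple{\cK,\psi}$ of a counter automaton and a \prompt{} formula. An implementation \emph{satisfies} it if, for every pair and every $k$, there is an $l$ such that $\val_\cK(w)\le k$ implies $(w,l)\models\psi$ for all traces $w$.
\end{definition}

This includes \prompt{} assumptions $\varphi$. Let $\cK$ guess a coloring with infinitely many blocks, check $\rel(\varphi)$, reset its counter when the color changes, and increment it otherwise. By Lemma~\ref{lem:color}, $(w,k)\models\varphi$ implies $\val_\cK(w)\le k+1$, and $\val_\cK(w)\le k$ implies $(w,2k+2)\models\varphi$. Hence, $\tuple{\varphi,\psi}$ and $\tuple{\cK,\psi}$ are satisfied by the same implementations.

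\begin{example}\label{ex:scales}
Consider a synchronous process without inputs and with output $t$, and an environment with output $m$. Let
\[
\varphi=\G\bigl((t\wedge m)\rightarrow\X\Fp t\bigr),\qquad
\psi=\GF(t\wedge\neg m\wedge\X\Fp t).
\]
Call the number of positions between two consecutive occurrences of $t$ a gap. For a given $k$, the environment does best by setting $m$ before every gap of size at most $k$. Thus, the process satisfies $\tuple{\varphi,\psi}$ if, and only if, for each $k$ there is an $l$ such that infinitely many gaps lie in $(k,l]$. Equivalently, infinitely many numbers each occur infinitely often as a gap, a condition considered in~\cite{BC06}. Neither a periodic output nor one with ever longer gaps achieves this.
\end{example}

\begin{theorem}\label{thm:main}
Given a synchronous architecture or an asynchronous one with a single process, memory bounds $b_p$, and a specification, it is decidable whether some step-counter implementation satisfies the specification. If so, one can construct a computable such implementation for which $l=2^{(k+2)^c}$ suffices, where $c$ depends on the instance.
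\end{theorem}

Call an architecture \emph{open-loop} if no $I_p$ contains an output of the environment. Then, arbitrary strategies produce one fixed sequence of outputs, indexed by the number of active positions. Every such sequence is produced by a step-counter implementation with $b_p=1$.

\begin{corollary}\label{cor:open}
For open-loop architectures that are synchronous or have a single asynchronous process, realizability by arbitrary, possibly infinite-state, strategies is decidable.
\end{corollary}

\section{Closures of Downward-Closed Languages}\label{sec:closure}

A language is \emph{downward closed} if it is closed under deleting letters. A \emph{product} is a concatenation of \emph{atoms}. An atom is a \emph{star atom} $B^*$, for a nonempty set $B$ of letters, or an \emph{optional atom} $\{\varepsilon,b\}$. Every downward-closed language is regular~\cite{Higman52} and is a finite union of products, which can be computed from an automaton for it~\cite{ACBJ04}.

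We regard a length-preserving relation on words as a language over pairs of letters. We write $R\circ R'$ for $R$ followed by $R'$, and $R\rtc$ for the reflexive and transitive closure of $R$. First-order properties of regular length-preserving relations are decidable by the usual automata constructions.

\subsection{Array Systems}

A \emph{shape} is a product whose atoms have pairwise disjoint alphabets. Its star atoms are called \emph{zones}, and the \emph{width} of a zone is the size of its alphabet.

An \emph{array system} has finitely many control states, arrays $1,\dots,d$, and a shape $C_{v,a}$ for each control state $v$ and array $a$. Its configurations are the tuples $(v,x_1,\dots,x_d)$ with $x_a\in C_{v,a}$. It has finitely many \emph{rules} $(v,v',I_1,\dots,I_d)$, where each component $I_a\subseteq C_{v,a}\times C_{v',a}$ is a downward-closed length-preserving relation. The rule allows a step from $(v,x_1,\dots,x_d)$ to $(v',y_1,\dots,y_d)$ if $(x_a,y_a)\in I_a$ for all $a$. Rules compose componentwise.

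To treat configurations as words, we concatenate their arrays over disjoint alphabets. Then, every length-preserving relation on configurations that is closed under deleting array positions is a finite union of rules. This applies to the reachability relation, since deleting a position throughout a path yields a path. To compute it, we measure the complexity of each array.

\paragraph{Types}
A relation between two $m$-element sets is \emph{singular} if it is the composition of two relations through a set of fewer than $m$ elements. A nonsingular relation contains a bijection. Otherwise, by K\H{o}nig's theorem, fewer than $m$ rows and columns cover it, and it factors through this cover. A downward-closed relation between two zones of width $m$ is \emph{$h$-heavy} if it is a finite union of products in which every star atom is singular or has at least $h$ pairs.

Each array is given one of the following \emph{types}, where $m,n\ge1$.
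\begin{itemize}
\item Type $0$: its shapes have no zones.
\item Type $(m,n)$: all zones have width at most $m$, and each shape has at most $n$ zones of width $m$.
\item Type $[m,h]$, for $m\le h\le m^2+1$: each shape is a single zone of width $m$, and the component of each rule is $h$-heavy.
\end{itemize}
For $h=m$, heaviness holds automatically. We well-order the types by putting $0$ first, then comparing $m$, and for equal $m$ letting
\[
[m,m^2+1]<\dots<[m,m]<(m,1)<(m,2)<\cdots.
\]

A relation \emph{factors through} a shape $C$ if it equals $I'\circ I''$ for downward-closed relations $I'$ into $C$ and $I''$ out of $C$. A component is \emph{reducible} if the following holds, depending on the type of its array.
\begin{itemize}
\item Type $(m,n)$: it factors through a shape whose zones have width at most $m$, fewer than $n$ of them width $m$.
\item Type $[m,m^2+1]$: it factors through a shape whose zones have width less than $m$.
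\item Type $[m,h]$ with $h\le m^2$: it is $(h+1)$-heavy.
\end{itemize}

Consider a component from $v$ to $v'$ that is a product. In type $[m,h]$, we always use products that witness $h$-heaviness. The sources of a star atom lie in one zone, and so do its targets. Moreover, the atoms are \emph{monotone}: along the product, sources and targets both move weakly to the right in their shapes.

In type $[m,h]$, the \emph{core atoms} are the nonsingular star atoms with exactly $h$ pairs. In type $(m,n)$, let $Z_v$ be the first zone of width $m$ in the shape at $v$, if there is one. Here, the core atoms are the atoms leading from $Z_v$ to $Z_{v'}$.

\begin{lemma}\label{lem:reducible}
The following statements hold effectively.
\begin{enumerate}
\item Being $h$-heavy and being reducible are preserved by composition, on either side, with downward-closed relations between shapes of the array.
\item A product without core atoms is reducible.
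\end{enumerate}
\end{lemma}

\begin{proof}
(1) Factorizations are clearly preserved, so consider heaviness. In the composition of two products, each position uses one atom of each, and these pairs of atoms increase along the word. Thus, the composition is a finite union of products whose star atoms have the form $(B\circ B')^*$ for star atoms $B^*$ and $B'^*$ of the two factors. If $B\circ B'$ is nonsingular, then so are $B$ and $B'$. Both then contain a bijection, so $B\circ B'$ has at least as many pairs as either of them.

(2) For type $[m,h]$ with $h\le m^2$, this is the definition. For the other types, we use the following observation. Let $Z$ be a zone of width $m$ in the source shape, and suppose that every star atom with sources in $Z$ factors through a set of fewer than $m$ elements. The atoms with sources in $Z$ are consecutive. Replace $Z$ by one fresh atom for each of them: a zone on the smaller set for a star atom, and an optional atom for an optional one. The product factors through the resulting shape. Indeed, the first factor applies the first halves of these atoms and is the identity outside $Z$, and the second factor does the rest. The symmetric statement holds for the target shape.

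This settles type $[m,m^2+1]$, where all star atoms are singular. In type $(m,n)$, if $Z_v$ or $Z_{v'}$ does not exist, we factor through the shape at $v$ or $v'$. Otherwise, by monotonicity, there cannot be both an atom from $Z_v$ to the right of $Z_{v'}$ and an atom from the right of $Z_v$ into $Z_{v'}$. As there is no core atom, all atoms leaving $Z_v$ end to the left of $Z_{v'}$, or all atoms entering $Z_{v'}$ start to the left of $Z_v$. The zones there have width less than $m$, so the observation applies.
\end{proof}

Call an array \emph{uniform} if its shapes are single zones and each of its components has the form $B^*$, where $B$ may be empty.

\begin{lemma}\label{lem:cut}
In each of the following situations, the reachability relation of a system can be computed from that of another system, in which the arrays not mentioned keep their types.
\begin{enumerate}
\item If an array is uniform or has type $0$, it can be removed.
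\item If all rules are reducible in every array of a set $J$, the types of all arrays in $J$ can be lowered.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) An array of type $0$ has finitely many contents, which we store in the control state. For a uniform array, we store the composition $B$ of the relations used so far. The effect of the path on this array is then $B^*$. The other components of the rules do not change.

(2) Write each rule $\rho$ as $\rho'\circ\rho''$ through a new control state. In arrays of $J$ where reducibility provides a factorization, use it. In all other arrays, write the component $I$ as $I\circ\id$. Let $R$, $R'$, and $R''$ be the unions of all $\rho$, $\rho'$, and $\rho''$. Then
\[
R\rtc=\id\cup R'\circ(R''\circ R')\rtc\circ R'',
\]
and the system with the rules $\rho_1''\circ\rho_2'$ has the required types.
\end{proof}

\subsection{Computing Reachability}\label{sec:reach}

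\begin{lemma}\label{lem:reach}
The reachability relation of an array system is computable.
\end{lemma}

\begin{proof}
Split the rules until all components are products. We use induction on the multiset of the types of the arrays, in the multiset order, and then on the number of rules. The claim is trivial if there is no array or no rule. By Lemma~\ref{lem:cut}, we may assume that array $1$ does not have type $0$. All core atoms below refer to array $1$.

\medskip\noindent\emph{Case 1: some rule $\rho$ has no core atom.}
Compute the reachability relation $K$ of the system without $\rho$. The relation we seek is $K\circ(\rho\circ K)\rtc$. By Lemma~\ref{lem:reducible}, $\rho\circ K$ is a finite union of rules that respect all types and are reducible in array $1$. Hence, Lemma~\ref{lem:cut} and the induction hypothesis yield its closure.

\medskip
From now on, every rule has a core atom. In type $[m,h]$, if two core atoms and all atoms between them use only $h$ pairs in total, we merge them into a single core atom. This does not change the relation.

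\medskip\noindent\emph{Case 2: the type is $[m,h]$ and some rule $\rho$ still has two core atoms.}
Let $v$ be the source of $\rho$. Let $\pi$ and $\pi'$ be bijections in the left and the right of these atoms, and let $U$ be the set of pairs used by the two atoms and those between them. The relation $E=U\circ\pi^{-1}$ contains the identity and has more than $h$ pairs.

Consider the system with array $1$ deleted. Let $\Lambda$ be the set of tuples $\bar x$ such that, in this system, some cycle at $(v,\bar x)$ starts with $\rho$. The set $\Lambda$ is downward closed, and it is computable by the induction hypothesis. Let $P$ relate $(v,x,\bar x)$ to $(v,y,\bar x)$ if $\bar x\in\Lambda$ and $(x,y)\in E^*$.

We claim that all pairs in $P$ are reachable. Take a cycle for $\bar x$. For each of its rules after the first, choose a bijection in a core atom, and let $\delta$ be the composition of these bijections. Fix a position $j$ of array $1$ and a pair $(x_j,z)\in U$. Traverse the cycle $m!$ times. In its first rule, the positions left of $j$ use $\pi$ and those right of $j$ use $\pi'$. Position $j$ uses $(x_j,z)$ the first time and $\pi$ afterwards. In the remaining rules, all positions use the chosen bijections. As $(\pi\circ\delta)^{m!}$ and $(\pi'\circ\delta)^{m!}$ are the identity, position $j$ ends with $\pi^{-1}(z)$ and all other positions are restored. Treating the positions one after the other proves the claim.

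The relation $P\circ\rho$ is a finite union of rules that respect all types and are reducible in array $1$. With $K$ as in Case~1, we can therefore compute
\[
K'=K\circ(P\circ\rho\circ K)\rtc.
\]
All pairs in $K'$ are reachable. Also, $K'$ contains all pairs of mutually reachable configurations, because every $\rho$-step on a cycle belongs to $P\circ\rho$.

Now enumerate regular length-preserving relations $T$ on configurations until one has the following first-order properties.
\begin{itemize}
\item $T$ is a preorder that contains every step.
\item $T\cap T^{-1}\subseteq K'$.
\item If an equivalence class of $T$ is an immediate successor of another one, then some step leads from the latter to the former.
\end{itemize}
The reachability relation is regular and has these properties, so the search ends. Conversely, the first property shows that $T$ contains the reachability relation. The other two give the reverse inclusion, since there are finitely many configurations with given array lengths.

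\medskip\noindent\emph{Case 3: neither of the above.}
In array $1$, every rule now has the form $I^-I^0I^+$, where $I^0$ is the nonempty block of its core atoms. In type $[m,h]$, this block is a single atom. Let $N$ be the length of array $1$. We consider steps together with an assignment of positions to atoms. A step thus determines $\alpha\le\beta$ such that the positions in $[1,\alpha]$, $(\alpha,\beta]$, and $(\beta,N]$ use $I^-$, $I^0$, and $I^+$, respectively.

For $0\le p,q\le N$, call a step \emph{confined} if $\alpha\le p$ and $\beta\ge q$. Let $T_{p,q}$ be reachability by confined steps. We seek $T_{N,0}$. Encode $p$ and $q$ by putting one mark on the positions in $[1,p]$ and another on those in $(q,N]$. Then the whole family $(T_{p,q})$ is one downward-closed relation, and hence regular.

Let $L$, $R$, and $D$ consist of the confined steps with $\alpha=p$, with $\beta=q$, and with both. Let $X=T_{p-1,q}$ and $Y=T_{p,q+1}$, where $X=\id$ if $p=0$ and $Y=\id$ if $q=N$. Then
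\begin{equation}\label{eq:confined}
T_{p,q}=X\circ H\rtc\circ(\id\cup L\circ Y),
\quad\text{where } H=(D\cup L\circ Y\circ R)\circ X.
\end{equation}
To see this, scan a confined path as follows: wait for a step with $\alpha=p$, then, starting with that step, wait for one with $\beta=q$, and repeat. By induction on $p+N-q$, the family $(T_{p,q})$ is the only solution of~\eqref{eq:confined}. It thus suffices to guess it and to verify the equation. The only obstacle is the computation of $H\rtc$.

Call position $p$ (if $p\ge1$) and position $q+1$ (if $q<N$) the \emph{pins}. There are finitely many \emph{layouts}, which say which pins exist and how they compare. Fix a layout. We store the contents of the pins in the control state, and treat the at most three stretches around the pins as separate arrays. A stretch is \emph{left} if it lies before pin $p$. Otherwise, it is \emph{right} if it lies after pin $q+1$. These stretches inherit the shapes and the type of array $1$. The only other possibility is the \emph{middle} stretch $(p,q]$, for $p\le q$.

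For the true family, each of $X,Y,L,R,D$ is closed under deleting positions other than pins, and so is a finite union of rules. Composing these rules presents $H$ as a finite union of rules with the following properties.
\begin{enumerate}
\item They are reducible in every left and right stretch. Indeed, once the atoms of the pins are fixed, a left stretch is governed in $L$ and $D$ by a subproduct of $I^-$. Likewise, a right stretch is governed in $R$ and $D$ by a subproduct of $I^+$. These subproducts have no core atoms, so Lemma~\ref{lem:reducible} applies.
\item In type $(m,n)$, the middle stretch has type $[m,m]$. It uses only core atoms in confined steps, so we can give it the shape $Z_v$. Configurations outside this shape take no part in $H$.
\item In type $[m,h]$, the middle stretch is uniform. In a confined step with core atom $B^*$, no position before the stretch uses $I^+$ and none after it uses $I^-$. Thus, its part of the step may be replaced by any word in $B^*$. Along a path, these relations $B$ compose.
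\item Arrays $2,\dots,d$ keep their types, by Lemma~\ref{lem:reducible}.
\end{enumerate}
For any list of rules with these properties, Lemma~\ref{lem:cut} replaces array $1$ by at most three arrays of smaller type. Hence, the closure of the list is computable by the induction hypothesis.

The algorithm enumerates regular families together with, for each layout, a list of rules and explicit witnesses for these four properties. It checks that the lists present the relation $H$ obtained from the family, computes their closures, and checks~\eqref{eq:confined}. Each check terminates. The true family passes with suitable lists, and no other family does.
\end{proof}

\subsection{Closure under Stabilization}

Let $M$ be a finite semigroup in which each idempotent $e$ has an associated idempotent $e^\sharp$ with $ee^\sharp=e^\sharp e=e^\sharp$. We multiply words over $M$ of equal length letter by letter, and apply $\sharp$ letter by letter to words of idempotents. For $\Gamma\subseteq M^*$, let $\tuple{\Gamma}$ be the closure of $\Gamma$ under these two operations. Both commute with deleting a position. Hence, $\tuple{\Gamma}$ is downward closed if $\Gamma$ is.

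\begin{theorem}\label{thm:sharp}
Given $M$ and a downward-closed $\Gamma\subseteq M^*$, one can compute $\tuple{\Gamma}$.
\end{theorem}

\begin{proof}
For a downward-closed $S\subseteq M^*$, consider the following steps on $M^*$:
\begin{align*}
x&\to x\cdot g &&\text{for } g\in\Gamma,\\
x&\to x\cdot e^\sharp &&\text{for idempotent } e\in S \text{ with } x\cdot e=x.
\end{align*}
They form a downward-closed relation. By Lemma~\ref{lem:reach}, we can compute the set $\Psi(S)$ of words reachable from $\Gamma$. We show that $\tuple{\Gamma}$ is the only fixed point of $\Psi$, so that it can be found by enumeration.

Let $S=\tuple{\Gamma}$. Clearly, $\Psi(S)\subseteq S$. For the converse, we show by induction on the generation of $w\in S$ that $w$ is reachable from $\Gamma$, and that $x\cdot w$ is reachable from every $x$ of the same length. This is immediate for generators and products. For $w=e^\sharp$, first reach $e$ or $x\cdot e$, respectively, and then take a step of the second kind.

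For uniqueness, fix a length $n$. Write $x\le_J y$ if $x$ lies in the two-sided ideal of $M^n$ generated by $y$. If $e^\sharp\ne e$, then $e^\sharp<_J e$. Otherwise, $e^\sharp=ee^\sharp e$ would be $\mathcal{H}$-equivalent to $e$ by finiteness, and an $\mathcal{H}$-class contains at most one idempotent.

Now consider a path to a word $w$. A step of the second kind with $e^\sharp=e$ changes nothing, due to the condition $x\cdot e=x$, and can be dropped. Every other such step satisfies $w\le_J e^\sharp<_J e$. Thus, whether $w\in\Psi(S)$ depends only on the members of $S$ strictly above $w$. By induction along $<_J$, any two fixed points coincide.
\end{proof}

\begin{remark}
The condition $x\cdot e=x$ is essential. Without it, a word $e=e^\sharp$ could justify its own membership. Requiring $e\ne e^\sharp$ instead would destroy downward closure.
\end{remark}

\section{A Decision Procedure for Assume-Guarantee Realizability}\label{sec:decision}

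\subsection{Infinitely Many Observers}

A \emph{weighted word} over a finite alphabet $\Sigma$ is a word $u$ over $\Sigma\times\nats$. For an \emph{observer} $i\ge1$, the word $\view_i(u)$ replaces each weight by one of the marks \emph{low}, \emph{mid}, and \emph{high}, according to whether it is less than, equal to, or greater than $2i-1$. The word $\low(u)$ marks all positions low.

Fix a counter automaton $\cT$ over marked letters that never increments a counter on a low letter. An infinite weighted word $u$ is \emph{good} if
\begin{itemize}
\item[(G1)] $\val_\cT(\view_i(u))$ tends to infinity with $i$, and
\item[(G2)] for every $i$, there is a $b_i$ such that any $b_i$ consecutive letters of $\view_i(u)$ include a high one.
\end{itemize}
We add to $\cT$ an initial state $z_0$ with transitions to $z_0$ and to a new state $z_1$ on all letters. The state $z_1$ has an accepting loop on all letters that are not high. These transitions leave the counters unchanged. They do not affect which words are good.

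\paragraph{Profiles}
Let $M$ be the set of all sets of summaries over the states and counters of $\cT$. It is a semigroup: $(p,a,q)$ and $(q,a',q')$ compose to $(p,\max(a,a'),q')$, with the maximum taken componentwise. For an idempotent $e$, let $\ell(e)$ be the set of its safe triples of the form $(q,a,q)$, and let $e^\sharp=e\,\ell(e)\,e$.

Ordered by inclusion, $M$ is a stabilization semigroup in the sense of~\cite{Colcombet13}. That is, both operations are monotone, $e^\sharp$ is an idempotent with $(e^\sharp)^\sharp=e^\sharp\subseteq e$, and $(xy)^\sharp=x(yx)^\sharp y$ whenever $xy$ and $yx$ are idempotent. The last identity follows from $\ell(xy)\subseteq x\,\ell(yx)\,y$ and the symmetric inclusion, which are obtained by traversing a loop twice. The properties of $e^\sharp$ follow from $\ell(e)\subseteq e$ and $\ell(e)\subseteq\ell(e)\ell(e)$.

For a nonempty marked word $x$, let $\eta(x)\in M$ contain the summaries of all runs on $x$, and let $\eta_k(x)$ contain those of the runs of cost at most $k$. The \emph{$k$-profile} of a nonempty finite weighted word $u$ for observers $i_1<\dots<i_n$ is the word over $M\times M$ whose $j$-th letter is
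\[
\bigl(\eta_k(\view_{i_j}(u)),\ \eta_k(\low(u))\bigr).
\]
The second entry equals $\eta(\low(u))$, as low letters cause no cost. We compare words over $M\times M$ by letterwise and componentwise inclusion. For $a\in\Sigma$ and a mark $\mu$, let $a_\mu=(\eta(a,\mu),\eta(a,\mathrm{low}))$. The profiles of single letters, for $k\ge1$, form the downward-closed language
\[
\Gamma=\bigcup_{a\in\Sigma}a_{\mathrm{high}}^*\,\{\varepsilon,a_{\mathrm{mid}}\}\,a_{\mathrm{low}}^*.
\]
The next lemma is the standard meaning of stabilization~\cite{Leung91,Simon94,Kirsten05,Colcombet13}, for a fixed number of observers.

\begin{lemma}\label{lem:profiles}
Let $n\ge1$.
\begin{enumerate}
\item For all $w\in\tuple{\Gamma}$ of length $n$ and all $k$, there is a word with weights at most $2n$ whose $k$-profile for the observers $1,\dots,n$ is included in $w$.
\item There is a $c$ such that every $c$-profile for $n$ observers includes a member of $\tuple{\Gamma}$.
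\end{enumerate}
\end{lemma}

\begin{proof}
(1) Use induction on the generation of $w$. Generators correspond to letters and products to concatenations. If $u$ works for an idempotent $e$, then a high power of $u$ works for $e^\sharp$. Indeed, a run of cost at most $k$ repeats its state and counter values at two inner boundaries between copies of $u$, and (F1) applies.

(2) We use the existence of computations of bounded height~\cite{Colcombet13}, with threshold two. It states that every nonempty sequence over a finite stabilization semigroup is the sequence of leaves of a tree of the following kind. The height is bounded in terms of the semigroup. Every inner node either has two children and carries their product, or has at least three children that carry the same idempotent $e$ and itself carries $e^\sharp$.

Apply this in $(M\times M)^n$ to the profiles of the letters of the given word. All nodes carry members of $\tuple{\Gamma}$. By induction, every triple at a node of height $j$ is the summary of a run of cost at most $4^j$ on the corresponding marked infix. At a node carrying $e^\sharp$, such a run uses a safe loop on all children but the first and the last, and (F2) bounds its cost. The claim follows by considering the root.
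\end{proof}

\begin{lemma}\label{lem:good}
It is decidable whether a good word exists. If so, one can construct a computable good word with $\val_\cT(\view_i(u))>i$ and $b_i\le2^{(i+1)^c}$ for all $i$, where $c$ depends only on $\cT$.
\end{lemma}

\begin{proof}
We show that a good word exists if, and only if, there are $g,f,s,e\in M$ with the following properties.
\begin{itemize}
\item[(C1)] $g=\eta(\low(u_0))$ for some nonempty word $u_0$, and $gf=g$.
\item[(C2)] For every $n\ge1$, the word $(e,f)^{n-1}(s,f)$ of length $n$ includes a member of $\tuple{\Gamma}$.
\item[(C3)] There are no $j\ge0$, $j'\ge1$, and state $q$ such that $gse^j$ has a triple from an initial state to $q$ and $e^{j'}$ has a safe accepting triple from $q$ to $q$.
\end{itemize}
Conditions (C1) and (C3) concern only the finite semigroup $M$. By Theorem~\ref{thm:sharp}, (C2) is an inclusion between computable regular languages. Hence, all three are decidable.

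\medskip\noindent\emph{Necessity.}
Let $u$ be good, and let $c_i$ be the integer part of the square root of $\min(i,\val_\cT(\view_i(u)))$. Then $c_i$ tends to infinity. Write $u[x,y)$ for the infix at the positions $x,\dots,y-1$. Choose observers $i_1<i_2<\cdots$ such that all of $u[0,x)$ is low for $i_x$, and let
\[
\theta_x(y,z)=\eta_{c_{i_x}}\bigl(\view_{i_x}(u[y,z))\bigr).
\]
Color each triple $1\le x<y<z$ by
\[
\bigl(\eta(\low(u[0,x))),\ \eta(\low(u[x,y))),\ \theta_x(x,y),\ \theta_x(y,z)\bigr).
\]
By Ramsey's theorem, the color is a constant $(g,f,s,e)$ on some infinite set $A$. This gives (C1).

For (C2), fix $n$ and take $c$ from Lemma~\ref{lem:profiles}(2). Choose $x_1<\dots<x_{n+1}$ in $A$ with $c_{i_{x_j}}\ge c$ for all $j$. The $c$-profile of $u[x_n,x_{n+1})$ for the observers $i_{x_1},\dots,i_{x_n}$ is included in $(e,f)^{n-1}(s,f)$, and it includes a member of $\tuple{\Gamma}$.

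Suppose that (C3) fails for $j$ and $j'$. For $x\in A$, cut $u$ at $x$ and at all later members of $A$. The triples then yield an accepting run on $\view_{i_x}(u)$ whose pieces have cost at most $c_{i_x}$. As the repeated loop is safe, (F2) bounds its cost by $(j+2j'+3)c_{i_x}$. For large $x$, this is less than $\val_\cT(\view_{i_x}(u))$, a contradiction.

\medskip\noindent\emph{Sufficiency.}
Give all letters of $u_0$ weight $0$. For $n\ge1$, let $u_n$ be a shortest nonempty word with weights at most $2n$ such that
\begin{equation}\label{eq:piece}
\begin{gathered}
\eta_i(\view_i(u_n))\subseteq e \ \text{ for } i<n,\\
\eta_n(\view_n(u_n))\subseteq s,\qquad
\eta(\low(u_n))\subseteq f.
\end{gathered}
\end{equation}
It exists by (C2) and Lemma~\ref{lem:profiles}(1), and it can be found by search. Let $u=u_0u_1u_2\cdots$.

For observer $i$, the words $u_0,\dots,u_{i-1}$ are entirely low. Hence, a run of cost at most $i$ on $\view_i(u)$ has its summary on $u_0\cdots u_i$ in $gf^{i-1}s=gs$, and its summary on each later piece in $e$. If it were accepting, it would repeat its state and counter values at two boundaries with an accepting transition in between. By (F1), this contradicts (C3). Thus, $\val_\cT(\view_i(u))>i$.

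It remains to show (G2). Let $v$ be an infix of some $u_n$, $n\ge1$, in which observer $j$ sees no high letter. Then $v$ is entirely low for all observers above $j$. For a nonempty prefix $v'$ of $v$, record $\eta(\low(v'))$. For each $i\le j$, also record which summaries and which initial and final counter values are jointly possible on $\view_i(v')$ if the counters stay at most $i$.

If two prefixes had the same record, then replacing the longer by the shorter would preserve~\eqref{eq:piece}. For observers up to $j$, this is immediate. For the others, there are no increments on $v$, so the summary determines the effect on the counters. As $u_n$ is shortest, $|v|$ is at most the number of records. This number is exponential in a polynomial in $j$ and does not depend on $n$.

Finally, observer $j$ sees a high letter in every $u_n$ with $n>j$. Otherwise, $e$ would contain the accepting loop at $z_1$, while $gs$ contains a triple from $z_0$ to $z_1$, contradicting (C3). So an infix of $\view_j(u)$ without a high letter meets at most $j+2$ pieces. This yields (G2) with the stated bound.
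\end{proof}

\subsection{Encoding the Specification}

Let $\Sigma$ be the finite set of tables. We construct an automaton $\cT$ that searches for violations of the specification. An observer uses its high letters to measure the guarantee, and its letters that are not low to update the counters of the assumption. We describe $\cT$ for one pair $\tuple{\cK,\psi}$. For several pairs, take the disjoint union.

\paragraph{Violations}
Annotate each position of a trace with its table and a color. Let $\cN$ be a counter automaton over such words that does three things. It tracks the memory states to check that the outputs follow the tables, it simulates $\cK$, and it checks $\GF r\wedge\GF\neg r\wedge\neg\rel(\psi)$.

A \emph{pause} is a nonempty cycle of $\cN$ with a safe summary that reads idle positions with a constant table and color. A position of a run is \emph{pausable} if the state before it has a pause with the table and color of that position. This plays the role of pumpability in~\cite{KPV09,JTZ18}. In a synchronous system, there are no pauses. The automaton $\cV$ extends $\cN$ by reading a mark at each active position. It checks that every block contains a pausable position or two high positions.

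\paragraph{Removing Idle Positions}
A \emph{slot} for a marked table $(a,\mu)$ is a finite sequence of idle positions followed by an active one with mark $\mu$, all with table $a$. On $(a,\mu)$, the automaton $\cT_0$ has one transition for each summary of a run of $\cV$ on such a slot. It also moves from $q$ to a cost-free accepting sink if $\cV$ has an accepting run of finite cost from $q$ that reads only idle positions with table $a$. By (F1), this amounts to reaching a safe accepting cycle. Thus, $\cT_0$ is computable.

Fix a witnessing run for each transition of $\cT_0$, and a pause for each state, table, and color that has one. Let $C\ge1$ bound their costs. By (F2), an accepting run of $\cV$ of cost $k$ yields one of $\cT_0$ of cost at most $k$. Conversely, one of $\cT_0$ of cost $k$ yields one of $\cV$ of cost at most $(k+2)C$.

\paragraph{Postponing Increments}
The automaton $\cT$ simulates $\cT_0$ with one flag per counter. An increment of $\cT_0$ only sets the flag, and a reset clears both flag and counter. On each letter that is not low, $\cT$ then increments the flagged counters and clears their flags. This never increases the cost. If any $P$ consecutive letters include one that is not low, then a run of $\cT$ of cost $i$ simulates a run of $\cT_0$ of cost at most $(i+1)P$.

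\begin{lemma}\label{lem:encoding}
A step-counter implementation $o$ satisfies the specification if, and only if, its letters can be given weights such that the resulting word is good.
\end{lemma}

\begin{proof}
Let $u$ be a good weighting of $o$, and let $k$ be given. Choose $i$ with $\val_\cT(\view_i(u))>k$. Let $n_k$ be the number of pairs of a state of $\cN$ and a vector of counter values at most $k$. Put $\lambda=2b_i(n_k+1)$. We claim that $l=2\lambda$ suffices.

Suppose that a trace $w$ has $\val_\cK(w)\le k$ and $(w,2\lambda)\not\models\psi$. Color it with blocks of length $\lambda$. By Lemma~\ref{lem:color}(2), $\cN$ has an accepting run of cost at most $k$. Mark the active positions according to $\view_i(u)$. A block with at least $2b_i$ active positions contains two high ones. Every other block contains $n_k$ consecutive idle positions, and hence a pausable position by (F1). Thus, $\cV$ accepts with cost at most $k$, and so do $\cT_0$ and $\cT$ on $\view_i(u)$. This contradicts the choice of $i$.

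Conversely, let $o$ satisfy the specification, and let $l(k)\ge1$ be a bound that works for $k$ in all pairs. Choose $1=P_0<P_1<\cdots$, each dividing the next, such that
\[
P_{2i}\ge l(k_i),\qquad\text{where } k_i=\bigl((i+1)P_{2i-1}+4\bigr)C.
\]
Obtain $u$ by giving $o_t$ the largest weight $j$ such that $P_j$ divides $t+1$. For observer $i$, every $P_{2i-1}$-th letter is not low, and exactly every $P_{2i}$-th letter is high. In particular, (G2) holds.

Suppose that $\val_\cT(\view_i(u))\le i$. Then $\cV$ has an accepting run of cost at most $k_i-2C$ on an annotated trace of $o$. Blocks with two high positions have length at least $P_{2i}$. In every other block, insert $P_{2i}$ copies of a pause before a pausable position. The result is again an accepting run of $\cN$ on a colored trace $w$ of $o$.

A pause resets every counter that it increments, so the cost grows by at most $2C$. Hence, $\val_\cK(w)\le k_i$, and therefore $(w,l(k_i))\models\psi$. However, the coloring is $l(k_i)$-spaced and violates $\rel(\psi)$. This contradicts Lemma~\ref{lem:color}(1), so (G1) holds as well.
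\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Decidability follows from Lemmas~\ref{lem:good} and~\ref{lem:encoding}. In the positive case, take the computable good word from Lemma~\ref{lem:good} and erase its weights. In the first part of the preceding proof, we may then choose $i=k+1$. Since $n_k$ is polynomial in $k$, the bound $l=4b_{k+1}(n_k+1)$ has the required form.
\end{proof}

\section{Beyond \prompt}\label{sec:beyond}

In PLTL and PLDL, bounds are given by a valuation of variables that parameterize eventually operators or always operators. As usual, no variable may parameterize both kinds. A pair $\tuple{\varphi,\psi}$ is satisfied if, for every valuation for $\varphi$, there is one for $\psi$ such that $\varphi$ implies $\psi$ on all traces.

\begin{corollary}
The decidability statements of Theorem~\ref{thm:main} and Corollary~\ref{cor:open} also hold if guarantees and assumptions may be PLTL or PLDL formulas.
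\end{corollary}

\begin{proof}
Parameterized always operators can be eliminated from both formulas without changing which sets of traces satisfy the pair~\cite[Section~5.3]{JTZ18}. By monotonicity, the remaining variables of each formula may be given one common value. Lemma~\ref{lem:color} holds for such formulas, with an effectively $\omega$-regular property in place of $\rel(\varphi)$~\cite{FZ17}. Our proofs use nothing else about the logic.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have shown that the infinite memory required by assume-guarantee specifications does not prevent synthesis, as long as it only serves to count steps. For synchronous systems and for a single asynchronous process, this gives a decision procedure for step-counter implementations with given memory bounds. In the open-loop case, it decides realizability by arbitrary strategies.

Three limitations remain. First, if processes read signals of the environment, step-counter implementations are a restricted class, and a negative answer does not exclude other strategies. Second, the algorithm searches for regular sets that exist by Higman's lemma, and we have no bound on its running time. Third, only assumptions may count events, while guarantees have to bound time. The last restriction is used when we choose shortest words in Lemma~\ref{lem:good}: an infix without high letters looks the same to all higher observers, whereas an infix with few events need not. We leave open whether open-loop realizability stays decidable when guarantees are counter automata, too.

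\end{document}
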